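# Reverse Provenance Analysis without a Fixed Universe

Claude

*Autonomous unpublished manuscript*

## Abstract

Grädel and Tannen showed that a polynomial with dual indeterminates describes all proof trees of a first-order sentence, in all models that agree with given tracking assumptions and have a given finite universe. We remove the restriction to one universe. Facts about a finite set $A$ are tracked, and a model may have any finite number of further elements. The proof trees of all these models are described by a power series with finitely many minimal monomials.

For relational fragments with a closure property that we call stability, we prove that the minimal monomials are computable if, and only if, finite satisfiability is decidable. This covers two-variable logic, the guarded fragment and three classical prefix classes, for which every coefficient of the series is computable as well. We also bound the size of the models that are needed. For a fixed guarded sentence and $k$ tracked facts the bound is $k$-fold exponential in a polynomial of $|A|$, and a single sentence requires this height for every $k$. For two-variable logic, with the sentence as part of the input, the worst case is doubly exponential.

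## 1 Introduction

Semiring provenance records how the result of a computation depends on its input [GKT07]. Grädel and Tannen [GT17] extended it to first-order logic with negation, by annotating a fact and its negation with tokens $p,\bar p$ that satisfy $p\bar p=0$. Their main result says that the resulting polynomial $\pi[\![\varphi]\!]$ lists the proof trees of $\varphi$ in all models compatible with the annotation $\pi$. This permits *reverse* analysis. One can read off whether a suitable model exists, which facts its proofs use and how often, and which model gives the highest confidence.

The theorem has since been extended to positive least fixed points [GT20], to full fixed-point logic over absorptive semirings [DGNT21], and to infinite universes [BGMN24]. Guarded model checking is treated in [DG21], and [GT24] is a later account of the first-order theory. In each of these versions the universe is given in advance. However, someone who searches for a model seldom knows its size, and further elements may allow a proof that uses the tracked facts less often. This raises three questions.

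1. Which monomials are the provenance of a proof in *some* finite model, and of how many proofs?
2. Which of these monomials are minimal under divisibility?
3. How large must the models be before all minimal monomials have appeared?

For full first-order logic, Trakhtenbrot's theorem excludes effective answers. For a decidable fragment, it does not suffice to apply [GT17] up to the usual small-model bound, since shrinking a model can increase the exponents in its provenance. We shall see a sentence for which the gap is non-elementary.

### 1.1 Results

Let $\pi$ track $k$ facts about a finite set $A$. We define a series $\pi^*[\![\varphi]\!]$ that sums over all finite universes containing $A$. The summand for $A$ itself is $\pi[\![\varphi]\!]$. The answer to the third question is called the *cut-off*. Write $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$.

* For every *stable* fragment (Definition 6), four conditions are equivalent: finite satisfiability is decidable, occurrence of a monomial is decidable, the minimal monomials are computable, and a bound on the cut-off is computable (Theorem 9).
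* Two-variable logic, the guarded fragment and the three prefix classes of Sect. 2.3 satisfy these conditions. For them, each coefficient in $\mathbb N\cup\{\infty\}$ is computable (Theorem 10), and confidence can be maximized over all finite models (Sect. 4.4).
* For a fixed guarded sentence the cut-off is at most $\exp_k(\mathrm{poly}(|A|))$. One guarded sentence has, for all $k,n\ge1$, an interpretation with $|A|=n+k+1$ and cut-off at least $\exp_k(n)$ (Theorem 13).
* For two-variable sentences the cut-off is polynomial in $|A|$ when $\varphi$ and $k$ are fixed, and at most doubly exponential in general. Sentences of length polynomial in $k$ reach $2^{2^k}$ (Theorem 15).

### 1.2 Related Ideas

The closest methods come from knowledge representation. Lutz and Manière [LM24] study circumscription, which minimizes unary predicates under inclusion. For the guarded fragment they iterate a small-model construction, and they prove that a tower of exponentials is unavoidable. Our Proposition 8 follows the same plan, which also recalls [Rac78] and the computation of minimal vectors in [VJ85]. Our guarded lower bound uses their idea of controlling existential witnesses by minimization.

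The quantities minimized here are numbers of leaves in proof trees, and the results differ. In [LM24] the height of the tower is bounded for each fixed sentence, and singly exponential models suffice for two variables. Neither holds for provenance.

Bienvenu, Bourgaux and Jean [BBJ24] reduce bounded-cost satisfiability in description logics to ordinary satisfiability, which anticipates our reduction for a single monomial. Provenance for description logic entailment [BOP23] also ranges over arbitrary domains, but it tracks the axioms behind a consequence. Finally, Lemma 16 adapts the small-model construction of Grädel, Kolaitis and Vardi [GKV97].

## 2 Provenance over All Finite Universes

### 2.1 Proof Trees and Dual Polynomials

Vocabularies are finite and relational, with positive arities. Formulae are in negation normal form and may contain equality, $\top$ and $\bot$. We write $\alpha\to\psi$ for $\mathrm{nnf}(\neg\alpha)\vee\psi$. Throughout, $\varphi$ is a sentence of length $|\varphi|$ and quantifier rank $q\ge1$.

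A *proof tree* of $\varphi$ over a set $B$ has root $\varphi$, and its nodes are occurrences of subformulae instantiated in $B$. A conjunction has both conjuncts as children, and a disjunction has one chosen disjunct. A universal node has a child for each $b\in B$, and an existential node has a child for one chosen $b$. The leaves are relational literals, true equalities or inequalities, or $\top$. There are at most $|\varphi|\,|B|^q$ leaves.

Let $A$ be finite and non-empty. A *model-compatible interpretation* $\pi$ on $A$ assigns to each fact over $A$ and its negation one of the pairs $(1,0)$, $(0,1)$ or $(p,\bar p)$, with distinct tokens for distinct facts. In the last case the fact and its two literals are *tracked*. All other literals, including those with an argument outside $A$, are *untracked*. From now on $\pi$ is model-compatible and $k$ is its number of tracked facts.

Let $\mathrm{Mod}^*_\pi$ be the class of finite structures whose universe contains $A$ and which satisfy every literal $L$ with $\pi(L)=1$. Such a structure *supports* a proof tree over its universe if it satisfies all its leaves. A tree is *admissible* if some structure in $\mathrm{Mod}^*_\pi$ supports it. Equivalently, it has no complementary leaves and no leaf with $\pi(L)=0$. Its monomial $\mathrm{mon}(T)$ is the product of the tokens of its tracked leaves, with multiplicities.

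The dual polynomial $\pi[\![\varphi]\!]$ is obtained by evaluating $\vee,\exists$ as sums and $\wedge,\forall$ as products over $A$, modulo $p\bar p=0$. In this notation, the result from which we start is the following.

**Theorem 1** ([GT17, Sect. 4.2]). *The polynomial $\pi[\![\varphi]\!]$ is the sum of $\mathrm{mon}(T)$ over the admissible proof trees $T$ of $\varphi$ over $A$. It is non-zero if, and only if, $\varphi$ has a model in $\mathrm{Mod}^*_\pi$ with universe $A$.*

### 2.2 The Open Provenance Series

**Definition 2.** Let $\pi^{+n}[\![\varphi]\!]$ be the sum of $\mathrm{mon}(T)$ over the admissible proof trees of $\varphi$ over $A\sqcup\{1,\dots,n\}$. The **open provenance** of $\varphi$ is the power series
$$\pi^*[\![\varphi]\!]=\sum_{n\ge0}\pi^{+n}[\![\varphi]\!],$$
with coefficients in $\mathbb N\cup\{\infty\}$.

A monomial *occurs at size* $|A|+n$ if its coefficient in $\pi^{+n}[\![\varphi]\!]$ is non-zero. It is *minimal* if it occurs at some size and none of its proper divisors occurs at any size. By Dickson's lemma the set $\mathrm{Min}(\varphi,\pi)$ of minimal monomials is finite. The **cut-off** $\mathrm{cut}(\varphi,\pi)$ is the least $s\ge|A|$ such that every minimal monomial occurs at a size at most $s$.

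Thus $\pi^{+0}[\![\varphi]\!]=\pi[\![\varphi]\!]$, and $\pi^*[\![\varphi]\!]\neq0$ exactly when $\varphi$ has a model in $\mathrm{Mod}^*_\pi$. By Theorem 1, we can compute $\pi^{+n}[\![\varphi]\!]$ by giving fresh tokens to all new facts, forming the dual polynomial, and then erasing the fresh tokens.

**Example 3.** Following [GT17], consider the sentence
$$\varphi=\exists x\forall y\,\bigl(x=y\vee(E(x,y)\wedge\neg E(y,x))\bigr),$$
which asks for a dominant vertex. Let $A=\{a,b\}$, exclude loops on $A$, and track $E(a,b)$ by $p$ and $E(b,a)$ by $t$. Then
$$\pi^{+n}[\![\varphi]\!]=p\bar t+\bar pt+n.$$
The only minimal monomial is $1$, which is invisible on $A$, and the cut-off is $3$. Erasing the fresh tokens before cancelling complementary pairs would give the wrong constant term $2n$.

### 2.3 Intermezzo: Decidable Fragments

We use five *standard fragments*, each over arbitrary relational vocabularies.

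1. Two-variable logic $\mathrm{FO}^2$, with equality.
2. The guarded fragment GF. Its quantifiers occur in blocks $\exists\bar y(\alpha\wedge\psi)$ and $\forall\bar y(\neg\alpha\vee\psi)$, where the atom or equality $\alpha$ contains $\bar y$ and all free variables of $\psi$. In proof trees, a block is read one quantifier at a time.
3. The prefix class $\exists^*\forall^*$, with equality.
4. The prefix class $\exists^*\forall\exists^*$, with equality.
5. The prefix class $\exists^*\forall\forall\exists^*$, without equality.

All five have the finite model property and a decidable finite satisfiability problem [BGG97, GKV97, Gr99]. We also need the following bound [BGO14, Theorem 1.7]. For any fixed number of variables, a satisfiable guarded sentence $\theta$ has a model of size $2^{\mathrm{poly}(|\theta|)}$.

## 3 From Monomials to Sentences

A proof tree with a given monomial may be arbitrarily large, but only a bounded part of it leads to tracked leaves. We enumerate the possibilities for that part and describe the rest by a sentence.

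### 3.1 Skeletons

An instantiated subformula holds *silently* in $\mathfrak B$ if it has a proof tree whose literals are true in $\mathfrak B$ and untracked. Silent truth obeys the usual clauses for $\wedge,\vee,\exists,\forall$.

Let $C\supseteq A$ be finite and let $m\ne1$ be a monomial. A *skeleton for $m$ over $C$* is built like a proof tree of $\varphi$ over $C$, except that conjunctions and universal nodes may lack children. All its leaves must be tracked literals, and their tokens must multiply to $m$. Its *obligations* are:

* every missing child $\psi(\bar c)$;
* for each of its universal nodes $\forall x\,\psi(\bar c,x)$, the instances $\psi(\bar c,d)$ for all elements $d$ outside $C$.

For $m=1$ the skeleton is empty, and its only obligation is $\varphi$. Given $m$ and $C$, there are finitely many skeletons and they can be listed.

A structure $\mathfrak B\in\mathrm{Mod}^*_\pi$ whose universe contains $C$ *fulfils* the skeleton if the leaves are true in $\mathfrak B$ and the obligations hold silently in $\mathfrak B$.

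**Lemma 4.** *If $\mathfrak B$ fulfils a skeleton for $m$, then it supports a proof tree with monomial $m$. Conversely, if it supports such a tree, then it fulfils a skeleton for $m$ over a set $C$ with $|C|\le|A|+q\deg m$.*

**Proof:** Attaching silent proofs of the obligations to a skeleton gives a proof tree with the same tracked leaves.

Conversely, keep the paths from the root to the tracked leaves of a supported tree. Let $C$ consist of $A$ and the elements assigned to variables along these paths. There are $\deg m$ paths, each with at most $q$ quantifiers. The discarded subtrees have no tracked leaves, so they prove the obligations silently. ∎

### 3.2 Residues

A structure on $C\sqcup D$ can be split into its restriction $\mathfrak C$ to $C$ and a structure $\mathfrak D$ on $D$ in a new vocabulary. For each $r$-ary symbol $R$ and each word $w\in(C\cup\{*\})^r$ with at least one star, there is a symbol $R_w$. The fact $R_w(\bar d)$ says that $R$ holds when the stars of $w$ are filled with $\bar d$. This correspondence is bijective, and we denote the original structure by $\mathfrak C\oplus\mathfrak D$. Here we allow $D$ to be empty, in which case universal statements are true in $\mathfrak D$ and existential ones are false.

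Fix $\mathfrak C\in\mathrm{Mod}^*_\pi$. For a formula $\psi$ and a map $\sigma$ from its free variables to $C\cup\{*\}$, define $\psi^\sigma$ as follows.

* A relational literal without starred variables becomes $\top$ if its instance is true in $\mathfrak C$ and untracked, and $\bot$ otherwise.
* Any other literal $(\neg)R(\bar x)$ becomes $(\neg)R_{\sigma(\bar x)}(\bar x')$, where $\bar x'$ is the subsequence of starred variables.
* An equality or inequality between starred variables is kept. Any other is replaced by its truth value, a star being different from every element of $C$.
* The translation keeps $\top,\bot$ and commutes with $\wedge,\vee$. Further,
$$(\exists x\,\psi)^\sigma=\bigvee_{c\in C}\psi^{\sigma[x\mapsto c]}\vee\exists x\,\psi^{\sigma[x\mapsto*]},\qquad
(\forall x\,\psi)^\sigma=\bigwedge_{c\in C}\psi^{\sigma[x\mapsto c]}\wedge\forall x\,\psi^{\sigma[x\mapsto*]}.$$

A **residue** of $\varphi$ is a sentence $\psi^\sigma$ or $\forall x\,\psi^{\sigma[x\mapsto*]}$, where $\psi$, respectively $\forall x\,\psi$, is a subformula of $\varphi$ whose free variables $\sigma$ maps into $C$.

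**Lemma 5.** *Given a skeleton over $C$ whose leaves are true in $\mathfrak C$, one can compute a conjunction $\theta$ of residues such that $\mathfrak C\oplus\mathfrak D$ fulfils the skeleton if, and only if, $\mathfrak D\models\theta$. For fixed $\varphi$, the length of $\theta$ is polynomial in $|C|$.*

**Proof:** Let $\nu$ be a valuation in $C\sqcup D$, and obtain $\sigma$ by replacing its values in $D$ by stars. Then $\psi$ holds silently under $\nu$ in $\mathfrak C\oplus\mathfrak D$ exactly when $\psi^\sigma$ holds under $\nu$ in $\mathfrak D$. For literals this is the definition. The inductive step for a quantifier splits its range into $C$ and $D$.

Hence the two kinds of obligations are expressed by the two kinds of residues. Let $\theta$ be the conjunction of the residues needed, without repetitions. There are at most $2|\varphi||C|^q$ residues, each with $O(|\varphi|(|C|+1)^q)$ symbols. ∎

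### 3.3 Stable Fragments

**Definition 6.** A decidable set $\mathcal L$ of sentences is **stable** if every conjunction of residues of a sentence $\varphi\in\mathcal L$, all formed with the same $\pi$ and $\mathfrak C$, can be effectively converted into a finite disjunction of $\mathcal L$-sentences that is equivalent to it on non-empty structures.

**Proposition 7.** *The five standard fragments are stable. For GF the conversion gives one guarded sentence without new variables, and for fixed $\varphi$ it increases the length at most linearly.*

**Proof:** The translation introduces no new variables, which settles $\mathrm{FO}^2$.

For GF, argue by induction on guarded formulae. After distributing $\forall$ over $\wedge$, the translation of $\forall\bar y(\neg\alpha\vee\psi)$ is a conjunction of formulae
$$\forall\bar y'\bigl((\neg\alpha)^\tau\vee\psi^\tau\bigr),$$
where $\tau$ also assigns the variables $\bar y$, and $\bar y'$ lists those that it stars. If $\bar y'$ is empty, no guard is needed. If $\alpha$ equates a starred variable with an unstarred one, the formula is $\top$. In all other cases $(\neg\alpha)^\tau$ is a negated atom that contains all the starred variables, so it is a guard. Existential blocks are dual. Subformulae that begin inside a block are themselves guarded, and a residue of the second kind consists of some of the conjuncts above. Only the quantifier prefixes of blocks are duplicated, which gives the bound on the length.

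Finally, let $\varphi$ have prefix $\exists^*\forall^j\exists^*$. The innermost block translates into an existential formula. After distributing $\forall$ over $\wedge$, the universal block gives a conjunction of formulae with prefix $\forall^{\le j}\exists^*$. After distributing $\exists$ over $\vee$, the outer block gives a disjunction of existential closures of such conjunctions. The same applies to every residue. Up to equivalence, the class $\exists^*\forall^j\exists^*$ is closed under conjunction, since the conjuncts can share their universal variables. So a conjunction of residues is a disjunction of sentences of this class. Neither equality nor an inner existential block appears unless it was present in $\varphi$. ∎

## 4 Reverse Provenance Analysis

### 4.1 Bounding the Minimal Monomials

Lemmas 4 and 5 deal with one monomial at a time. To find all minimal monomials we must know when to stop.

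A *restriction* of $\pi$ replaces some, possibly none, of its pairs $(p,\bar p)$ by $(1,0)$ or $(0,1)$. A *size bound* for $(\varphi,\pi)$ is a non-decreasing function $h:\mathbb N\to\mathbb N$, with $h(0)\ge|A|$, that has the following property. For every restriction $\pi'$, each monomial of degree at most $N$ that occurs in $\pi'^*[\![\varphi]\!]$ occurs at a size at most $h(N)$.

**Proposition 8.** *Let $h$ be a size bound, and put*
$$N_0=0,\qquad N_{j+1}=N_j+|\varphi|\,h(N_j)^q.$$
*Then every minimal monomial has degree at most $N_k$, and $\mathrm{cut}(\varphi,\pi)\le h(N_k)$.*

**Proof:** Let $m=x_1^{e_1}\cdots x_r^{e_r}$ be minimal, with $1\le e_1\le\dots\le e_r$. It contains no complementary tokens, so $r\le k$. We show by induction that $e_1+\dots+e_j\le N_j$ for all $j\le r$.

Assume this for some $j<r$. Let $\pi'$ be the restriction that sets $x_{j+1},\dots,x_r$ to $1$ and their complements to $0$. An admissible tree with monomial $m$ remains admissible for $\pi'$, with monomial $x_1^{e_1}\cdots x_j^{e_j}$. So some tree $T'$ over at most $h(N_j)$ elements is admissible for $\pi'$ and has this monomial.

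The tree $T'$ is also admissible for $\pi$. Under $\pi$ its monomial is
$$x_1^{e_1}\cdots x_j^{e_j}\,x_{j+1}^{f_{j+1}}\cdots x_r^{f_r},\qquad\text{with all } f_i\le|\varphi|\,h(N_j)^q.$$
If $e_{j+1}>|\varphi|\,h(N_j)^q$, this is a proper divisor of $m$, contrary to minimality. This completes the induction.

Thus $\deg m\le N_k$, and $m$ occurs at a size at most $h(N_k)$. ∎

### 4.2 A Characterization

**Theorem 9.** *For a stable fragment $\mathcal L$ the following are equivalent.*

1. *Finite satisfiability for $\mathcal L$ is decidable.*
2. *Given $\varphi\in\mathcal L$, $\pi$ and a monomial $m$, it is decidable whether $m$ occurs in $\pi^*[\![\varphi]\!]$.*
3. *An upper bound on $\mathrm{cut}(\varphi,\pi)$ is computable from $\varphi\in\mathcal L$ and $\pi$.*
4. *The set $\mathrm{Min}(\varphi,\pi)$ is computable from $\varphi\in\mathcal L$ and $\pi$.*

*In particular, all four hold for the five standard fragments.*

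**Proof:** (1)⇒(2). List the sets $C=A\sqcup\{1,\dots,j\}$ with $j\le q\deg m$, the skeletons for $m$ over $C$, and the structures $\mathfrak C\in\mathrm{Mod}^*_\pi$ on $C$ that satisfy their leaves. By Lemmas 4 and 5, $m$ occurs exactly when one of the resulting sentences $\theta$ holds in the empty structure or has a non-empty finite model. The first condition is checked directly. The second is decidable by stability and (1).

(2)⇒(3). Given $N$, test each of the finitely many monomials of degree at most $N$ for each restriction of $\pi$. For those that occur, search for the least size at which they do. The maximum of these sizes and $|A|$ defines a computable size bound. Now apply Proposition 8.

(3)⇒(4). Compute $\pi^{+n}[\![\varphi]\!]$ for all sizes up to the bound. The monomials found include all minimal ones, and every other monomial found is a proper multiple of a minimal one.

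(4)⇒(1). Let $A$ be a singleton and let $\pi$ track all facts over $A$. Then $\varphi$ has a finite model exactly when $\mathrm{Min}(\varphi,\pi)\neq\emptyset$. ∎

The last implication does not use stability. So (4) fails for every fragment whose finite satisfiability problem is undecidable.

### 4.3 Counting Proof Trees

The counting information in Theorem 1 can also be recovered.

**Theorem 10.** *Given $\pi$, a sentence $\varphi$ of one of the five standard fragments, and a monomial $m$, the coefficient of $m$ in $\pi^*[\![\varphi]\!]$ is computable.*

**Proof:** For a sentence $\chi$ of these fragments one can compute a number $b(\chi)$ such that, if $\chi$ has a finite model with more than $b(\chi)$ elements, then it has arbitrarily large finite models.

* For equality-free sentences take $b=0$ and duplicate an element.
* For GF take $b=0$ and form disjoint unions of copies of the model.
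* For $\exists^*\forall^*$ this is the theorem of Ramsey [Ram30].
* For $\exists^r\forall\exists^*$ take $b=r$ and glue copies of the model along the witnesses for the first $r$ quantifiers. Every element finds its witnesses in its own copy.
* For $\mathrm{FO}^2$ pass to Scott normal form, which has models on the same universes [GKV97], and let $b$ be the number of atomic 1-types. If $d\ne d'$ have the same type, add an element of that type which is related to $d$ as $d'$ is, and to all other elements as $d$ is. This gives a larger model.

Consider the finitely many sets $C$ and sentences $\theta$ from the proof of (1)⇒(2), and write each $\theta$ as a disjunction of sentences $\chi$ of the fragment. Choose $s\ge|A|+q\deg m$ such that $s\ge|C|+b(\chi)$ in all cases.

We can decide whether $m$ occurs at a size greater than $s$. Indeed, this happens exactly when $m$ occurs for one of the finitely many extensions of $\pi$ to $s+1$ elements that give all new facts the values $0$ or $1$, and Theorem 9 applies to these.

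If $m$ occurs at such a size, then some $\chi$ has a finite model with more than $b(\chi)$ elements. By Lemmas 4 and 5, $m$ then occurs at infinitely many sizes, and its coefficient is $\infty$. Otherwise we add its coefficients in the polynomials $\pi^{+n}[\![\varphi]\!]$ with $|A|+n\le s$. ∎

Questions that compare exponents across the whole series are harder, even for very simple sentences.

**Proposition 11.** *For one-variable sentences with unary predicates and two tracked facts, it is undecidable whether $\pi^*[\![\varphi]\!]$ contains a monomial of the form $t^et'^e$.*

**Proof:** Let $A=\{a\}$. Track $U(a)$ by $t$ and $U'(a)$ by $t'$, and make every $R_i(a)$ false. For products $M$ of variables $y_i$, define
$$\varphi_1=\forall x\,U(x),\qquad \varphi_{y_iM}=\forall x\bigl(\neg R_i(x)\vee(R_i(x)\wedge\varphi_M)\bigr).$$
For a polynomial $P$ with natural coefficients, let $\varphi_P$ be the conjunction of the sentences for its terms, repeated according to their coefficients. Every structure in $\mathrm{Mod}^*_\pi$ in which $U$ holds everywhere supports a proof of $\varphi_P$. Every supported proof uses $t$ exactly $P(|R_1|,|R_2|,\dots)$ times.

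Define $\varphi'_Q$ in the same way from $U'$. Then $\varphi_P\wedge\varphi'_Q$ has a monomial $t^et'^e$ exactly when $P=Q$ has a solution in $\mathbb N$. This is undecidable [Mat70]. ∎

### 4.4 Confidence Maximization over All Finite Models

Let $K$ be a commutative semiring that is *absorptive*, meaning that $a+ab=a$. Addition is then the join for the order in which $a\le b$ when $a+b=b$. Let $f$ assign arbitrary values in $K$ to the tokens, and extend it multiplicatively to monomials. For $\mathfrak B\in\mathrm{Mod}^*_\pi$, let $f_{\mathfrak B}$ map false literals to $0$, true tracked literals to the values of their tokens, and all other true literals to $1$.

**Corollary 12.** *For every first-order sentence $\varphi$,*
$$\sup_{\mathfrak B\in\mathrm{Mod}^*_\pi}f_{\mathfrak B}[\![\varphi]\!]=\sum_{m\in\mathrm{Min}(\varphi,\pi)}f(m).$$
*The structures of size at most $\mathrm{cut}(\varphi,\pi)$ give the same supremum.*

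**Proof:** By distributivity, $f_{\mathfrak B}[\![\varphi]\!]$ is the sum of $f(\mathrm{mon}(T))$ over the trees that $\mathfrak B$ supports. Each $\mathrm{mon}(T)$ is a multiple of a minimal monomial $m$, and absorption gives $f(\mathrm{mon}(T))\le f(m)$. Conversely, each $f(m)$ with $m$ minimal is a summand for some structure within the cut-off. ∎

For the fragments of Theorem 9 with decidable finite satisfiability, one computation therefore serves all absorptive semirings and all valuations. In the Viterbi semiring with rational scores it yields a model of maximum confidence among all compatible finite models, whenever there is one.

**Remark.** For the five standard fragments, infinite models offer no better proofs. Take a proof tree $T$ in an infinite model that agrees with $\pi$, and allow the exponent $\infty$. Restrict $\pi$ by setting the tokens with infinite exponent to $1$. The tree then has finitely many tracked leaves, and the proofs of Lemmas 4 and 5 apply unchanged. Stability and the finite model property give a finite admissible tree with the same exponents for all remaining tokens. Hence some element of $\mathrm{Min}(\varphi,\pi)$ divides $\mathrm{mon}(T)$.

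## 5 The Guarded Fragment

Proposition 8 applies the size bound once more for each tracked fact. For guarded sentences each application adds an exponential, and none of these can be saved.

**Theorem 13.**

*(a) For every guarded sentence $\varphi$ there is a polynomial $P$ such that $\mathrm{cut}(\varphi,\pi)\le\exp_k(P(|A|))$ for all $k$ and all $\pi$ with $k$ tracked facts.*

*(b) There is a guarded sentence $\varphi$ such that, for all $k,n\ge1$, some $\pi$ with $k$ tracked facts and $|A|=n+k+1$ has $\mathrm{cut}(\varphi,\pi)\ge\exp_k(n)$ and a minimal monomial of degree greater than $\exp_{k-1}(n)$.*

### 5.1 The Upper Bound

To obtain the height $k$, we need a polynomial size bound in degree zero. Let $w\ge1$ bound the arities in the vocabulary.

**Lemma 14.** *For every guarded $\varphi$ there is a constant $c_0$ such that, for every $\pi$, if the monomial $1$ occurs in $\pi^*[\![\varphi]\!]$, then it occurs at a size at most $c_0|A|^w$.*

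**Proof:** Let $\varphi$ hold silently in $\mathfrak B\in\mathrm{Mod}^*_\pi$. For each symbol $R$, expand $\mathfrak B$ by the relation $R^{\mathrm{tr}}$ of those tuples $\bar a$ for which $R(\bar a)$ is tracked. In $\varphi$, conjoin $\neg R^{\mathrm{tr}}(\bar x)$ to every literal $(\neg)R(\bar x)$. The result holds in $\mathfrak B$. It is equivalent to a guarded sentence $\chi$, because
$$\forall\bar y\bigl((\neg\alpha\wedge\neg\alpha^{\mathrm{tr}})\vee\psi\bigr)\ \equiv\ \forall\bar y(\neg\alpha\vee\psi)\wedge\forall\bar y(\neg\alpha^{\mathrm{tr}}\vee\psi).$$
In any model of $\chi$ that agrees with $\mathfrak B$ on $A$, the sentence $\varphi$ holds silently. We construct a small such model.

Let $r$ be the quantifier rank of $\chi$. For each non-empty $I\subseteq A$ with $|I|\le w$, choose a smallest structure $\mathfrak M_I$ containing $I$ that agrees with $\mathfrak B$ on all formulae of rank at most $r$ with parameters in $I$. There are finitely many rank-$r$ types of tuples of length at most $w$, and $\mathfrak B$ is finite. So these structures have size at most a constant $c_0$ that depends only on $\chi$.

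Rename elements so that $M_I\cap A=I$ and $M_I\cap M_J=I\cap J$ for $I\ne J$, and let $\mathfrak B'$ be the union of the $\mathfrak M_I$. The pieces agree with $\mathfrak B$ on their overlaps. Hence each is an induced substructure of $\mathfrak B'$, and $\mathfrak B'$ agrees with $\mathfrak B$ on $A$. It has at most $c_0|A|^w$ elements.

We show by induction that a subformula of $\chi$ which holds at $\bar b$ in some $\mathfrak M_I$ holds at $\bar b$ in $\mathfrak B'$. Only the case $\forall\bar y(\neg\alpha\vee\psi)$ needs an argument. Suppose that $\mathfrak B'\models\alpha(\bar b,\bar d)$. Then $\bar b\bar d$ lies in some $\mathfrak M_J$. If $J\ne I$, then $\bar b$ lies in $I\cap J$, so the universal formula passes from $\mathfrak M_I$ to $\mathfrak B$ and from there to $\mathfrak M_J$. In either case $\mathfrak M_J\models\psi(\bar b,\bar d)$, and the induction hypothesis applies.

Every $\mathfrak M_I$ satisfies $\chi$, so $\mathfrak B'$ does too. ∎

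**Proof of Theorem 13(a):** Suppose that a monomial of degree at most $N$ occurs, where $N\ge1$. Lemmas 4 and 5 and Proposition 7 give a set $C$ with $|C|\le|A|+qN$ and a guarded sentence $\theta$ that describes the rest of a supporting structure. The length of $\theta$ is polynomial in $|C|$, and its number of variables is bounded in terms of $\varphi$. If the rest is non-empty, then by [BGO14] it can be replaced by a model of $\theta$ of size $2^{\mathrm{poly}(|C|)}$.

This holds for every interpretation on $A$. With Lemma 14 we obtain a size bound
$$h(0)=c_0|A|^w,\qquad h(N)=2^{(|A|+N)^{c_1}}\quad(N\ge1),$$
where $c_1$ depends only on $\varphi$. Let $N_j$ be as in Proposition 8. Choose $c\ge2$, again depending only on $\varphi$, such that:

* $h(0)$ and $|A|+N_1$ are at most $M_1:=(|A|+1)^c$;
* for $N\ge1$, both $h(N)$ and $|A|+N+|\varphi|h(N)^q$ are at most $2^{(|A|+N)^c}$.

Put $M_{j+1}=2^{M_j^c}$. By induction $|A|+N_j\le M_j$ for $j\ge1$, and so the cut-off is at most $h(N_k)\le M_{k+1}$. Since $M_j\ge c+1$, we have
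$$M_{j+1}^{c+1}=2^{(c+1)M_j^c}\le2^{M_j^{c+1}}.$$
It follows that $M_{k+1}\le\exp_k\bigl((|A|+1)^{c(c+1)}\bigr)$. ∎

### 5.2 One Sentence for All Towers

We build binary counters whose digit positions are the elements of the preceding counter. A guarded sentence cannot say that a position has only one successor. A minimal monomial enforces this instead, because every further successor fact costs a token.

**Proof of Theorem 13(b):** A *chain of length $\ell$ at $a$* consists of distinct elements $z_1,\dots,z_\ell$ with the $\ell+1$ facts
$$\mathsf{First}(a,z_1),\qquad \mathsf{Succ}(a,z_j,z_{j+1})\quad(1\le j<\ell),\qquad \mathsf{Last}(a,z_\ell).$$
It is *exact* if these three relations contain no other tuple with first component $a$.

*The sentence.* For each of the 4-ary symbols $Q\in\{\mathsf{Zero},\mathsf{Ones},\mathsf{Copy},\mathsf{Carry}\}$, abbreviate
$$\begin{aligned}
\mathrm{start}_Q(u,x,y)&:=\exists z\,\bigl(Q(u,x,y,z)\wedge\mathsf{First}(u,z)\bigr),\\
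\mathrm{step}_Q&:=\exists z'\bigl(G(u,x,y,z,z')\wedge\mathsf{Succ}(u,z,z')\wedge Q(u,x,y,z')\bigr),\\
\mathrm{go}_Q&:=\mathsf{Last}(u,z)\vee\mathrm{step}_Q.
\end{aligned}$$
The symbol $G$ serves only as a guard. The sentence $\varphi$ is the conjunction of the universal closures of three groups of implications, each guarded by its premise. The *scanning axioms* are
$$\begin{aligned}
\mathsf{Zero}(u,x,y,z)&\to\neg\mathsf{Bit}(x,z)\wedge\mathrm{go}_{\mathsf{Zero}},\\
\mathsf{Ones}(u,x,y,z)&\to\mathsf{Bit}(x,z)\wedge\mathrm{go}_{\mathsf{Ones}},\\
\mathsf{Copy}(u,x,y,z)&\to(\mathsf{Bit}(x,z)\leftrightarrow\mathsf{Bit}(y,z))\wedge\mathrm{go}_{\mathsf{Copy}},\\
\mathsf{Carry}(u,x,y,z)&\to(\mathsf{Bit}(x,z)\wedge\neg\mathsf{Bit}(y,z)\wedge\mathrm{step}_{\mathsf{Carry}})\\
&\qquad\vee(\neg\mathsf{Bit}(x,z)\wedge\mathsf{Bit}(y,z)\wedge\mathrm{go}_{\mathsf{Copy}}).
\end{aligned}$$
The *counting axioms* are
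$$\begin{aligned}
\mathsf{Next}(u,u')&\to\exists x\bigl(M(u,u',x)\wedge\mathsf{First}(u',x)\wedge\mathrm{start}_{\mathsf{Zero}}(u,x,x)\bigr),\\
M(u,u',x)&\to\bigl(\mathsf{Last}(u',x)\wedge\mathrm{start}_{\mathsf{Ones}}(u,x,x)\bigr)\\
&\qquad\vee\exists y\bigl(G(u,u',x,y,y)\wedge M(u,u',y)\wedge\mathsf{Succ}(u',x,y)\wedge\mathrm{start}_{\mathsf{Carry}}(u,x,y)\bigr).
\end{aligned}$$
The *charging axioms* are
$$\mathsf{First}(u,x)\to U(u),\qquad\mathsf{Succ}(u,x,y)\to U(u),\qquad\mathsf{Last}(u,x)\to U(u).$$

*The intended model.* Let $\ell_i=\exp_i(n)$. The structure $\mathfrak B_0$ consists of markers $a_0,\dots,a_k$ and, on disjoint sets of further elements, an exact chain of length $\ell_i$ at each $a_i$. The relations $U$ and $G$ hold everywhere. For $i<k$ we include $\mathsf{Next}(a_i,a_{i+1})$, and $M(a_i,a_{i+1},x)$ for every $x$ on chain $i+1$.

Number the elements of chain $i+1$ from $0$ to $2^{\ell_i}-1$. Let $\mathsf{Bit}(x,\cdot)$ write the number of $x$ along chain $i$, with the least significant digit first. For $x,y$ on chain $i+1$ and $z$ on chain $i$, consider the digits from position $z$ onwards. At $(a_i,x,y,z)$ we let

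* $\mathsf{Zero}$ or $\mathsf{Ones}$ hold if these digits of $x$ are all $0$ or all $1$, respectively;
* $\mathsf{Copy}$ hold if they are the same for $x$ and $y$;
* $\mathsf{Carry}$ hold if the number they form for $y$ is one more than for $x$.

There are no other facts. By the rules of binary addition, $\mathfrak B_0\models\varphi$.

Let $A$ consist of the markers and chain $0$. Let $\pi$ track $U(a_i)$ by $t_i$ for $i<k$, and give all other literals over $A$ their truth values in $\mathfrak B_0$. The symbol $U$ occurs only in the charging axioms. A proof in $\mathfrak B_0$ that uses their conclusions only where their premises hold has the monomial
$$m=\prod_{i<k}t_i^{\ell_i+1}.$$

*Minimality.* Let $\mathfrak B\in\mathrm{Mod}^*_\pi$ support a tree whose monomial divides $m$. We show by induction that $\mathfrak B$ has a chain of length $\ell_i$ at $a_i$, for every $i\le k$. For $i=0$ this is prescribed by $\pi$.

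Let $z_1,\dots,z_\ell$ be such a chain at $a_i$, where $i<k$ and $\ell=\ell_i$. Every $\mathsf{First}$-, $\mathsf{Succ}$- or $\mathsf{Last}$-fact with first component $a_i$ forces its own leaf $U(a_i)$. The exponent of $t_i$ is at most $\ell+1$. It therefore equals $\ell+1$, and the chain is exact.

Let $\mathrm{val}(x)$ be the sum of $2^{j-1}$ over the $j$ with $\mathsf{Bit}(x,z_j)$. By exactness, a scan with $u=a_i$ starts at $z_1$, can step from $z_j$ only to $z_{j+1}$, and can stop only at $z_\ell$. The scanning axioms thus give
$$\begin{aligned}
\mathrm{start}_{\mathsf{Zero}}(a_i,x,x)&\ \Rightarrow\ \mathrm{val}(x)=0,\\
\mathrm{start}_{\mathsf{Ones}}(a_i,x,x)&\ \Rightarrow\ \mathrm{val}(x)=2^\ell-1,\\
\mathrm{start}_{\mathsf{Carry}}(a_i,x,y)&\ \Rightarrow\ \mathrm{val}(y)=\mathrm{val}(x)+1.
\end{aligned}$$
Since $\mathsf{Next}(a_i,a_{i+1})$ holds, the counting axioms produce elements with values $0,1,2,\dots$, linked by $\mathsf{Succ}(a_{i+1},\cdot,\cdot)$. This sequence can neither stop before $2^\ell-1$ nor continue beyond it. It is a chain of length $\ell_{i+1}$ at $a_{i+1}$, which completes the induction.

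We have shown that the monomial of the tree is $m$ itself and that $|B|\ge\ell_k$. Hence $m$ is minimal and occurs at no size below $\exp_k(n)$. ∎

With $n=1$, the interpretation has size polynomial in $k$. So even for this one sentence, no algorithm with elementary running time can write down $\mathrm{Min}(\varphi,\pi)$ with exponents in binary. By contrast, if a fixed guarded sentence has any model in $\mathrm{Mod}^*_\pi$, then it has one of size polynomial in $|A|$. To see this, fix the tracked facts as in that model and apply Lemma 14.

## 6 Two Variables

**Theorem 15.**

*(a) For every $\varphi\in\mathrm{FO}^2$ and every $\pi$ with $k$ tracked facts,*
$$\mathrm{cut}(\varphi,\pi)\le\bigl(2^{O(|\varphi|)}|A|\bigr)^{(q+1)^k}.$$

*(b) For every $k\ge1$ there are a sentence $\varphi_k\in\mathrm{FO}^2$ of length polynomial in $k$ and an interpretation $\pi_k$ with $|A|=1$ and $k$ tracked facts such that $\mathrm{cut}(\varphi_k,\pi_k)\ge2^{2^k}$.*

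### 6.1 The Upper Bound

We may assume that every symbol of the vocabulary occurs in $\varphi$.

**Lemma 16.** *Let $\varphi\in\mathrm{FO}^2$. If some structure fulfils a skeleton over $C$, then so does a structure with at most $\kappa|C|$ elements, where $\kappa=2^{O(|\varphi|)}$.*

**Proof:** Let $\mathfrak B$ fulfil the skeleton. A subformula that begins with a quantifier has at most one free variable, and we regard it as a property of one element. The *colour* of $b$ records which facts $R(b,\dots,b)$ hold and which of these subformulae hold silently at $b$. There are at most $2^{|\varphi|}$ colours. For each existential subformula $\eta$ in the colour of $b$, fix a witness $w_\eta(b)$ from a silent proof.

Let $H$ consist of $C$ and those elements of $B\setminus C$ whose colour is unique in $B\setminus C$. Every colour realized in $B\setminus H$ is realized there at least twice. Let $W$ be the set of the witnesses $w_\eta(b)\notin H$ with $b\in H$. For $i\in\mathbb Z_3$, let $F_i$ contain a new element $e_{i,\gamma,\eta}$ for each colour $\gamma$ realized in $B\setminus H$ and each existential subformula $\eta$. Put
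$$B'=H\cup W\cup F_0\cup F_1\cup F_2.$$
This set has the required size, since $|H|\le|C|+2^{|\varphi|}$, $|W|\le|\varphi||H|$ and $|F_i|\le|\varphi|2^{|\varphi|}$.

Let $\rho$ be the identity on $H\cup W$, and let it send $e_{i,\gamma,\eta}$ to an element of $B\setminus H$ with colour $\gamma$. An element $u\in H$ is *represented* only by itself. Any other $u\in B'$ is represented by all elements of $B\setminus H$ with the colour of $\rho u$.

To each pair $(u,v)$ in $B'$ we assign a *pattern* $(b,b')$ of representatives, with $b=b'$ exactly when $u=v$. The reversed pair receives the reversed pattern.

1. If $u=v$, or both lie in $H\cup W$, or one lies in $H$, then the pattern is $(\rho u,\rho v)$.
2. Suppose that $u\notin H$, and that a witness $w=w_\eta(\rho u)$ lies outside $H\cup\{\rho u\}$ and has colour $\gamma$. Put $j=0$ if $u\in W$, and $j=i+1$ if $u\in F_i$. Then $(u,e_{j,\gamma,\eta})$ receives the pattern $(\rho u,w)$.
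3. Every remaining pair receives any two distinct representatives.

Rule 2 treats no pair twice. Its second element determines $\eta$, and none of the directions $W\to F_0\to F_1\to F_2\to F_0$ is the reverse of another.

Define $\mathfrak B'$ by keeping $\mathfrak B$ on $C$ and copying the facts on each pair from its pattern. This is consistent, since pairs in $C$ are their own patterns and all representatives of an element have the same colour. All remaining facts are false.

We claim that a subformula which holds silently in $\mathfrak B$ at the pattern of $(u,v)$ holds silently in $\mathfrak B'$ at $(u,v)$. The truth of literals and equalities is copied. A tracked literal at $(u,v)$ has all its arguments in $A\subseteq H$, so it is the same literal as at the pattern. This settles the atomic case, and the connectives are immediate.

If $\forall y\,\psi$ holds silently at one representative of $u$, it does so at all of them. So $\psi$ holds silently at the pattern of every pair $(u,v')$, and the induction hypothesis applies. If $\eta=\exists y\,\psi$ holds silently at a representative of $u$, put $w=w_\eta(\rho u)$. It suffices to find a pair $(u,v')$ with pattern $(\rho u,w)$. Take $v'=u$ if $w=\rho u$, take $v'=w$ if $u$ or $w$ lies in $H$, and otherwise use rule 2. Quantifiers over $x$ are symmetric, which proves the claim.

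Finally, pairs in $C$ are their own patterns, and a pair $(c,v)$ with $c\in C$ and $v\notin C$ has the pattern $(c,\rho v)$ with $\rho v\notin C$. Both kinds of obligations therefore hold silently in $\mathfrak B'$. ∎

**Proof of Theorem 15(a):** By Lemmas 4 and 16, $h(N)=\kappa(|A|+qN)$ is a size bound. With $N_j$ as in Proposition 8, the numbers $s_j=h(N_j)$ satisfy
$$s_0=\kappa|A|,\qquad s_{j+1}=s_j+\kappa q|\varphi|\,s_j^q.$$
Put $S=(1+\kappa q|\varphi|)|A|$. Then $s_0\le S$ and $s_{j+1}\le S\,s_j^q$, so $s_j\le S^{(q+1)^j}$ by induction. The cut-off is at most $s_k$. ∎

### 6.2 The Lower Bound

Two variables cannot forbid different nodes of a tree to share a child. They can, however, charge for the square of the in-degree. If the charges are weighted by the sizes of smaller trees, sharing never pays.

**Proof of Theorem 15(b):** For $0\le i\le k$ take a binary symbol $E_i$ and unary symbols $P_i$, $L_i$, $U_i$ and $B_{i,0},\dots,B_{i,i-1}$. The *$i$-level* of $x$ is the number below $2^i$ with binary digits $B_{i,h}(x)$. The sentence $\mathrm{tree}_i$ states the following.

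* The set $P_i$ contains two elements of $i$-level $0$, one in $L_i$ and one outside it.
* Each element of $P_i$ of $i$-level $j<2^i-1$ has two $E_i$-successors in $P_i$ of $i$-level $j+1$, one in $L_i$ and one outside it.

Incrementing a level is expressed by a quantifier-free formula with $O(i^2)$ symbols. So $\mathrm{tree}_i$ is a two-variable sentence of polynomial length. Let $\mathrm{Leaf}_i(x):=P_i(x)\wedge\bigwedge_{h<i}B_{i,h}(x)$, and let $\lambda_i$ be the number of elements that satisfy this formula in the structure under consideration.

For quantifier-free $\beta(x,y)$ and a formula $\omega$ in which $x$ is not free, write $[\beta]\omega$ for $\forall x(\beta(x,y)\to\omega)$. A supported proof of this formula contains a proof of $\omega$ for every $x$ that satisfies $\beta$, and it need not contain any others. For $h<i$ put
$$\beta_{i,h}(x,y):=(B_{i,h}(y)\wedge x=y)\vee(\neg B_{i,h}(y)\wedge\mathrm{Leaf}_h(x)),$$
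and for $i\ge1$ put
$$\mathrm{cost}_i:=\forall y\,[E_i][E_i]\,[\beta_{i,0}][\beta_{i,0}]\cdots[\beta_{i,i-1}][\beta_{i,i-1}]\,\forall x\,U_i(x).$$
Let $\varphi_k$ be the conjunction of all the sentences $\mathrm{tree}_i$ and $\mathrm{cost}_i$. Let $A=\{a\}$, and let $\pi_k$ track $U_i(a)$ by $t_i$ for $1\le i\le k$ and make all other facts over $A$ false.

Each proof of $\forall x\,U_i(x)$ uses $t_i$ once. Write $\delta_i(y)$ for the $E_i$-in-degree of $y$. In any supported proof of $\varphi_k$, the exponent of $t_i$ is thus at least
$$\sum_y\ \delta_i(y)^2\prod_{h<i,\ \neg B_{i,h}(y)}\lambda_h^2.\tag{1}$$
In a model where $U_1,\dots,U_k$ hold everywhere, some proof attains all these bounds.

The intended model consists of $a$ and, for each $i$, two complete binary trees with levels $0,\dots,2^i-1$. All these trees are disjoint, and $U_1,\dots,U_k$ hold everywhere. Here $\lambda_h=2^{2^h}$. With $d=2^i$, the product in (1) equals $4^{d-1-j}$ at level $j$. Hence the monomial $m=\prod_i t_i^{c_i}$ occurs, where
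$$c_i=\sum_{j=1}^{d-1}2^{j+1}\,4^{d-1-j}.$$

Now let $\mathfrak B$ support a tree whose monomial divides $m$. We prove by induction that $\lambda_i\ge2^{2^i}$ in $\mathfrak B$. For $i=0$ this follows from $\mathrm{tree}_0$.

Let $i\ge1$ and $d=2^i$. Choose two elements of level $0$ as provided by $\mathrm{tree}_i$, and recursively choose two successors for every chosen element below level $d-1$. Let $n_j$ be the number of chosen elements of level $j$. Then $n_0=2$ and $n_j\le2^{j+1}$. For $j\ge1$, the in-degrees of the chosen elements of level $j$ sum to at least $2n_{j-1}$.

By the induction hypothesis, the product in (1) is at least $4^{d-1-j}$ at level $j$. Every integer $\delta$ satisfies $\delta^2\ge3\delta-2$. So the exponent of $t_i$ is at least
$$\sum_{j=1}^{d-1}4^{d-1-j}\,(6n_{j-1}-2n_j).\tag{2}$$
In (2), the coefficient of $n_j$ is $-2\cdot4^{d-2-j}$ for $1\le j\le d-2$, and it is $-2$ for $j=d-1$. Thus (2) is strictly decreasing in each of $n_1,\dots,n_{d-1}$. At the largest possible values, $n_j=2^{j+1}$, it equals $c_i$.

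Since the exponent of $t_i$ is at most $c_i$, it must equal $c_i$, and $n_j=2^{j+1}$ for all $j$. In particular $\lambda_i\ge n_{d-1}=2^d$, which completes the induction. Therefore $m$ is minimal and occurs at no size below $2^{2^k}$. ∎

## 7 Conclusions

Reverse provenance analysis does not require a universe to be chosen beforehand. Among stable fragments, the minimal monomials over all finite models can be computed exactly when finite satisfiability is decidable. The cost can be much higher than that of satisfiability: in the guarded fragment, each tracked fact adds one exponential to the worst-case size of the models needed.

We leave two questions open. The two-variable lower bound uses sentences that grow with $k$, and we do not know whether a single two-variable sentence has cut-offs that are doubly exponential in $k$. Also, our skeletons are small because first-order proof trees have bounded height. An extension to decidable fixed-point logics, with the semantics of [DGNT21], would need a different argument.
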